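# Learning DNF Formulas from Positive Data in Polynomial Time: A Smoothed Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

A monomial of any length can be learned from $O(\log n)$ random positive examples in time $O(n\log n)$. We show that bounds of the same kind hold for *arbitrary disjunctions of monomials*. The examples come from a known product distribution whose parameters have been slightly perturbed at random, and only positive examples are presented. Then every $s$-term DNF formula over $n$ variables can be learned with *relative* error $\varepsilon$ and confidence $1-\delta$ from $\mathrm{poly}(s,1/\varepsilon,1/\delta,\log n)$ examples in time $n\cdot\mathrm{poly}(s,1/\varepsilon,1/\delta,\log n)$. No queries are asked, and the target may have exponentially small probability. The best previous time bound for learning DNF from satisfying assignments was $n^{O(\log(s/\varepsilon))}$, under the uniform distribution. The known polynomial time learners for perturbed distributions achieve additive error only.

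The main obstacle is that the intermediate hypotheses depend on the perturbation. We remove it by a counting theorem, which confines the hypotheses that matter to a family of polynomial size fixed in advance. We also obtain an efficient generator of new positive examples and, for a fixed number of terms, none of them negligible, *stochastic finite learning* in almost linear time.

## 1. Introduction

Many concepts are rare, and they are taught by showing instances. The usual error criterion of the PAC model [16] says nothing about such concepts, since the hypothesis "FALSE" already meets it. Reischuk and Zeugmann [15] proved that rarity is no obstacle for monomials. Under a binomial distribution, the Wholist algorithm (cf. [7, 16]) identifies a monomial from $O(\log n)$ positive examples in total time $O(n\log n)$, whatever its length. Among the classes they proposed for further study is $k$-term DNF. We ask whether the phenomenon survives for *every* number of terms, at a cost polynomial in that number.

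Two lines of research come close to this question. De, Diakonikolas and Servedio [5] studied learning from uniformly distributed satisfying assignments, with the error measured relative to the size of the target. For $s$-term DNF they obtained time $n^{O(\log(s/\varepsilon))}$. Their method first encloses the target in a set that is not much larger, by applying the Wholist step to random groups of $O(\log n)$ examples. It has to wait for groups that come from a single term, which takes quasipolynomial time. Chen and Moitra [2] obtained a similar exponent for mixtures of subcubes. Chen, Pires, Pitassi and Servedio [3] showed that DNF can be *tested* efficiently with relative error, using membership queries.

The second line concerns additive error. Under the uniform distribution, DNF is learnable in quasipolynomial time [17], and in polynomial time with membership queries [8]. Kalai, Samorodnitsky and Teng [9], building on [10], removed the queries for product distributions with randomly perturbed parameters. Feldman [6] simplified their algorithm. To reach relative error $\varepsilon$, however, these learners must be run with accuracy $\varepsilon$ times the probability of the target. Their time bounds are therefore superpolynomial as soon as all terms have superlogarithmic length. The work of Lee, Mehrotra and Zampetakis [13] on positive samples also concerns additive error, and it uses a different notion of smoothness.

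We show that, in the perturbed model of [9], **DNF formulas are learnable from positive examples with relative error in polynomial time** (Theorem 3). The number of examples is polylogarithmic in $n$, and the time is almost linear in $n$. To our knowledge, this is the first polynomial time algorithm for this task that uses no queries.

As in [5], we first enclose the target and then learn inside the enclosure. The second step follows [6]. The new part is the first step, which finds all but logarithmically many literals of every significant term. It proceeds in rounds, and here lies the difficulty. A random perturbation makes the structure of any *fixed* function visible, but after one round the learner works with functions that depend on the perturbation. The same problem prevents the use of boosting in this model (cf. [6, 9]). We show that a frequency version of the Wholist algorithm erases almost all of this dependence in every round.

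Sections 2 and 3 fix the notation and the model, and Section 4 presents the algorithm. Section 5 contains the counting theorem and those parts of the analysis that hold for all parameters. The perturbation enters in Section 6. Sections 7 and 8 treat approximate and exact learning, respectively.

## 2. Preliminaries

Let $n\ge2$. The **learning domain** is $\{0,1\}^n$, and logarithms are to base 2. A **monomial** is a set of literals that contains no complementary pair. It is satisfied if all its literals are true. Applied to monomials, the symbols $\subseteq,\cup,\cap,\setminus,\triangle$ and $|\cdot|$ always refer to sets of literals. By $\mathrm{var}(Q)$ we denote the set of indices of the variables in $Q$. The target is a disjunction
$$f=T_1\vee\dots\vee T_s$$
of $s\geq 1$ monomials of arbitrary length, called its **terms**. Repeated terms are allowed.

For $p\in(0,1)^n$ let $D=D_p$ be the product distribution with $\Pr[x_i=1]=p_i$. It is **binomial** if all $p_i$ are equal. We write $D(Q)$ and $D(f)$ for the probability that $Q$, resp. $f$, is satisfied. Positive examples have the distribution $\nu:=D(\,\cdot\mid f)$.

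The **weight** of $T_k$ is $w_k:=\nu(T_k)=D(T_k)/D(f)$. For a positive example $x$ let $k(x)$ be the least $k$ such that $x$ satisfies $T_k$. For a monomial $Q$ with $\nu(Q)>0$ put $\pi^Q_k:=\nu(k(x)=k\mid Q)$. Then
$$\sum_k\pi^Q_k=1\qquad\text{and}\qquad \pi^Q_k\,\nu(Q)\le w_k\,D(Q\mid T_k).\tag{1}$$

For $S\subseteq\{1,\dots,n\}$ let $\chi_S(x):=\prod_{i\in S}(x_i-p_i)$. These functions are bounded by 1 in absolute value. They are orthogonal under $D$, and $E_D[\chi_S^2]=v_S:=\prod_{i\in S}p_i(1-p_i)$. For $S$ disjoint from $\mathrm{var}(Q)$ we define the **moment**
$$M_Q(S):=E_\nu[\chi_S\mid Q].$$

The function $F_Q(p):=D_p(f\mid Q)$ is a multilinear polynomial that agrees with $f$ on the points satisfying $Q$. Let $\partial_SF_Q$ be its mixed derivative with respect to the parameters indexed by $S$. This derivative does not depend on those parameters. Taylor expansion at $p$ and orthogonality give
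$$f=\sum_S\partial_SF_Q\cdot\chi_S\ \text{ on } Q,\qquad M_Q(S)=\frac{v_S\,\partial_SF_Q}{F_Q},\qquad \sum_Sv_S\,(\partial_SF_Q)^2\le1.\tag{2}$$

## 3. The Learning Model and Its Parameters

Fix constants $0<p_{low}<p_{up}<1$ and $\sigma\in(0,1)$, and put $\beta:=\min\{p_{low},1-p_{up}\}$. All constants below, including those hidden in $O(\cdot)$, depend on $\beta$ and $\sigma$ only.

DEFINITION 1. *A random vector $p$ is called* ***$\sigma$-smoothed*** *if its entries are independent, lie in $[p_{low},p_{up}]$, and have densities bounded by $1/\sigma$.*

For example, one may start with a binomial distribution and move each $p_i$ independently and uniformly within an interval of length $\sigma$. This is the kind of perturbation used in [9, 10].

DEFINITION 2. *A Boolean function $h$ is a* ***relative $\varepsilon$-approximation*** *of $f$ if $D(h\ne f)\le\varepsilon\,D(f)$.*

An adversary chooses $f$ and the densities, and then $p$ is drawn once. The learner receives $n,s,p$, parameters $\varepsilon,\delta\in(0,1)$, and independent examples from $\nu$. Its success probability is taken over $p$, the examples and its own coins. We measure the *number of examples* and the *total learning time*, counting arithmetic operations at unit cost. Section 7 shows that unlabeled examples can replace the knowledge of $p$.

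Throughout, let
$$m:=\lceil\log n\rceil,\qquad N:=\frac{64\,s\,(m+1)}{\varepsilon\delta},\qquad L:=\lceil\log N\rceil .$$
Sections 4 to 6 remain valid for every larger integer $L$. A term $T_j$ is **heavy** if $w_j\ge2^{-L}$. At least one term is heavy, and the terms that are not heavy have total weight at most $\varepsilon/2$. A monomial $Q$ is **frequent** if $\nu(Q)\ge2^{-L-2}$. Every subset of a heavy term is frequent.

## 4. The Covering Algorithm

The algorithm looks at the variables through random windows of growing size. Draw $u_1,\dots,u_n$ independently and uniformly from $[0,1]$. For $0\le r\le m$ the $r$-th **window** is
$$W_r:=\{i\mid u_i\le2^{r-m}\}.$$
Thus $W_m$ contains all indices. For a set $P$ of literals, $P^r$ denotes the literals of $P$ whose index is in $W_r$.

The numbers $R=O(L)$, $t=O(1)$, $\eta_1=2^{-O(L)}$ and $B(\eta)=(2^L/\eta)^{O(1)}$ will be fixed in the analysis. They depend on neither $f$ nor $p$. The following subroutine is the greedy feature construction of [9, 10], applied inside $Q$.

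***Procedure* SEARCH$(Q,r,d,\eta)$:**

> Collect $\emptyset$, whose moment is 1.
>
> **for** $l=1,\dots,d$ **do:** For every collected set $S$ of size $l-1$ and every $i\in W_r\setminus(S\cup\mathrm{var}(Q))$, estimate $M_Q(S\cup\{i\})$ within $\eta/4$. Collect $S\cup\{i\}$ if the estimate has absolute value at least $3\eta/4$.
>
> As soon as more than $B(\eta)$ sets have been collected, abort and return only $\emptyset$. Otherwise return the collected sets with their estimates.

***Algorithm $\mathcal C$:***

> Choose the windows. Let $\varphi:=2^{-L-1}$, and let the list $\Lambda$ consist of the empty monomial.
>
> **for** $r=1,\dots,m$ **do**
>
> 1. CLOSE. For each $Q\in\Lambda$ and each literal $\ell$ over $W_r$, estimate $\nu(\ell\mid Q)$ within $\beta/4$. Replace $Q$ by the set $Q^+$ of all literals whose estimate is at least $1-\beta/2$.
> 2. CUT. Draw $2^{O(L)}$ examples. For each $Q^+$ and each of these examples $y$, form the monomial obtained from $Q^+$ by deleting the literals false on $y$. These monomials are the new list.
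> 3. EXTEND. Repeat $t$ times: replace each $Q\in\Lambda$ by all monomials $Q\cup P$ such that $\mathrm{var}(P)$ is returned by SEARCH$(Q,r,R,\eta_1)$.
> 4. **if** $r=m$ **then** output $\Lambda$ and stop.
> 5. PRUNE. Draw a sample whose empirical distribution $\hat\nu$ estimates $\nu(Q\cup Q')$ within $\varphi^2/4$ for all $Q,Q'\in\Lambda$. Discard every $Q$ with $\hat\nu(Q)<\varphi$. Scan the rest in order of non-increasing length. Keep $Q$ unless $\hat\nu(Q\cup Q')>\varphi^2/2$ for some $Q'$ kept before.

Every batch of estimates uses fresh examples, and each level of SEARCH is a separate batch. A quantity conditioned on $Q$ is estimated by the mean over the examples that satisfy $Q$, or by 0 if there are none. In particular, $Q^+$ contains no complementary pair. A run is **accurate** if all unconditional estimates, and all estimates conditioned on frequent monomials, meet their tolerances. Suppose that $Q$ is frequent and the run is accurate. Then SEARCH collects only sets with $|M_Q(S)|\ge\eta/2$. Unless it aborts, it finds every $S\subseteq W_r\setminus\mathrm{var}(Q)$ with $|S|\le d$ such that $|M_Q(A)|\ge\eta$ for all $A\subseteq S$.

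An example shows why frequencies alone are not enough. Let $T_k=U\cup P_k$, where the $P_k$ are distinct assignments to $b$ further variables, and each of these variables is 1 in exactly half of them. Under the uniform distribution, the frequencies reveal $U$ and nothing else. Yet $f$ fills only the fraction $s2^{-b}$ of the subcube $U$. If the $P_k$ form a suitable code, all moments of small positive order vanish as well. The perturbation destroys these cancellations, and EXTEND exploits this.

## 5. Worst-Case Analysis: Counting the Hypotheses

Everything in this section holds for every $p\in[p_{low},p_{up}]^n$.

### 5.1. *Windows, Moments and Pruning*

Call the windows **regular** if $|W_0|\le5L$ and if, for all $r$ and all sets $A=T_j\setminus T_k$,
$$\tfrac12\,2^{r-m}|A|-4L\ \le\ |A^r|\ \le\ 2\cdot2^{r-m}|A|+4L.\tag{3}$$
A binomial variable $X$ with mean $\mu$ satisfies $E[2^X]\le2^{2\mu}$ and $E[2^{-X}]\le2^{-\mu/2}$. By Markov's inequality, each of the at most $2^{2L}$ conditions fails with probability at most $2^{-4L}$. Hence the windows are regular with probability at least $1-2^{-L}$. This event does not involve $p$. For the rest of this section the windows are fixed and regular.

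The first lemma says that a monomial containing most of $T_j^r$ filters out all terms far from $T_j$, even in the next window.

LEMMA 1. *Let $a\ge L$, $|T_j^r\setminus Q|\le a$ and $\pi_k^Q\,\nu(Q)\ge2^{-a}$. Then $|Q\setminus T_k|=O(a)$, and $|(T_j\triangle T_k)^{r'}|=O(a)$ for all $r'\le\min\{r+1,m\}$.*

*Proof.* By (1), both $w_k$ and $D(Q\mid T_k)$ are at least $2^{-a}$. Since $D(Q\mid T_k)\le(1-\beta)^{|Q\setminus T_k|}$, the first assertion follows. Next,
$$(T_j\setminus T_k)^r\subseteq(T_j^r\setminus Q)\cup(Q\setminus T_k),$$
so (3) gives $2^{r-m}|T_j\setminus T_k|=O(a)$. From $w_k\ge2^{-a}w_j$ we get
$$(1-\beta)^{|T_k\setminus T_j|}\ge D(T_k\setminus T_j)\ge2^{-a}D(T_j\setminus T_k)\ge2^{-a}\beta^{|T_j\setminus T_k|}.$$
Thus $|T_k\setminus T_j|=O(a+|T_j\setminus T_k|)$, and so $2^{r-m}|T_k\setminus T_j|=O(a)$. Now apply the upper bound in (3) to both differences. ∎

If many literals of a heavy term are missing, a constant fraction of them carries a large moment.

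LEMMA 2. *There are constants $C_0,\kappa>0$ with the following property. Let $T_j$ be heavy, $Q\subseteq T_j^r$ and $P:=T_j^r\setminus Q$. If $|P|\ge C_0L$, then some $S\subseteq\mathrm{var}(P)$ with $|S|\ge\kappa|P|$ satisfies $|M_Q(S)|\ge2^{-L-1-|P|}$.*

*Proof.* The indicator of a literal $\ell$ with index $i$ is $D(\ell)\pm(x_i-p_i)$. Expanding the product over $P$ gives
$$2^{-L}\le w_j\le\nu(P\mid Q)\le\sum_{S\subseteq\mathrm{var}(P)}(1-\beta)^{|P|-|S|}\,|M_Q(S)|.$$
Let $H_2$ be the binary entropy function. Choose $\kappa\le1/2$ so small that $c:=2^{H_2(\kappa)}(1-\beta)^{1-\kappa}<1$. The sets with $|S|<\kappa|P|$ contribute at most $c^{|P|}$ to the sum. This is at most $2^{-L-1}$ for suitable $C_0$. There are at most $2^{|P|}$ other sets, and one of them has the required moment. ∎

LEMMA 3. *PRUNE always leaves at most $2^{L+2}$ monomials. There is a constant $C_1\ge5$ such that the following holds in round $r$ of an accurate run.*

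(1) *All monomials left are frequent.*

(2) *If $T_j$ is heavy and the list contained some $Q\subseteq T_j^r$ with $|T_j^r\setminus Q|\le C_0L$, then some $Q'$ with $|T_j^r\setminus Q'|\le C_1L$ is left.*

*Proof.* Suppose $z$ monomials are kept. Let $Y$ count those satisfied by a point drawn from $\hat\nu$, and let $\mu=E[Y]\ge z\varphi$. Then
$$\mu^2\le E[Y^2]\le\mu+z^2\varphi^2/2\le\mu+\mu^2/2.$$
Hence $\mu\le2$ and $z\le2/\varphi=2^{L+2}$. In an accurate run, every monomial kept has probability at least $\varphi-\varphi^2/4\ge2^{-L-2}$ under $\nu$.

For the last assertion, note that $\nu(Q)\ge2\varphi$, so $Q$ takes part in the scan. If it is kept, we are done. Otherwise some $Q'$ is kept with $|Q'|\ge|Q|$ and $\nu(Q\cup Q')\ge\varphi^2/4$. In particular, $Q\cup Q'$ is a monomial. Choose $k$ with $\pi_k^{Q\cup Q'}\ge1/s$, and apply Lemma 1 to $Q\cup Q'$ with $a=\max\{C_0L,3L+4\}$. Since $Q'$ is a monomial over $W_r$,
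$$|Q'\setminus T_j|\le|Q'\setminus T_k|+|(T_k\setminus T_j)^r|=O(L).$$
Therefore $|T_j^r\setminus Q'|=|T_j^r|-|Q'|+|Q'\setminus T_j|\le C_0L+O(L)$. The resulting constant $C_1$ depends on $\beta$ only. ∎

### 5.2. *Popular Sets*

The literals that CLOSE misses depend on the weights, and hence on $p$. We shall bound the number of possible outcomes over *all* weights simultaneously.

DEFINITION 3. *Let $\mathcal A$ be a finite family of finite sets and $\gamma\in(0,1]$. A set $H$ is* ***$\gamma$-popular*** *for $\mathcal A$ if there are weights $\pi_A\ge0$, $A\in\mathcal A$, of sum at most 1 such that $\sum_{A\ni e}\pi_A\ge\gamma$ for every $e\in H$.*

The weights may depend on $H$. Subsets of popular sets are popular.

THEOREM 1. *Let $\mathcal A$ consist of at most $s$ sets, each of size at most $a$. Then every $\gamma$-popular set has size at most $a/\gamma$, and the number of $\gamma$-popular sets of size $u$ is at most*
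$$\bigl(s\,2^{a+u}\bigr)^{1/\gamma}.$$

*Proof.* Summing the defining inequality over $H$ gives $\gamma|H|\le a$.

Let $\mathcal H$ be the family of popular sets of size $u$, and let $Z=|\mathcal H|$. We may assume $u,Z\ge1$. Order the ground set, and write each $H\in\mathcal H$ as an increasing sequence $(e_1,\dots,e_u)$. Let $q_i(H)$ be the probability that a uniformly chosen member of $\mathcal H$ has $i$-th entry $e_i$, given that it begins with $e_1,\dots,e_{i-1}$. Then $\prod_iq_i(H)=1/Z$.

*Claim 1. For each $H\in\mathcal H$ there is an $A\in\mathcal A$ such that $I:=\{i\mid e_i\in A\}$ satisfies $\prod_{i\notin I}q_i(H)\ge Z^{\gamma-1}$.*

With the weights belonging to $H$ we have
$$\sum_A\pi_A\sum_{i:\,e_i\in A}\log\frac1{q_i(H)}\ \ge\ \gamma\sum_{i=1}^u\log\frac1{q_i(H)}\ =\ \gamma\log Z .$$
Hence some $A$ gives $\prod_{i\in I}q_i(H)\le Z^{-\gamma}$, which proves Claim 1.

Fix such an $A$ for each $H$, and give $H$ the *label* $(I,H\cap A)$. There are at most $2^u\cdot s\,2^a$ labels.

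*Claim 2. At most $Z^{1-\gamma}$ sets have the same label.*

A label determines the entries at the positions in $I$. Generate a sequence from left to right. At a position in $I$, write the prescribed entry. At any other position, draw the entry as for a uniform member of $\mathcal H$ with the current prefix, and stop if there is no such member. Each $H$ with the given label is generated with probability $\prod_{i\notin I}q_i(H)\ge Z^{\gamma-1}$. These probabilities sum to at most 1, which proves Claim 2.

Consequently $Z\le s\,2^{a+u}Z^{1-\gamma}$, and the bound follows. ∎

This argument is a pointwise variant of the entropy proof of Shearer's lemma [4]. Marx [14] used that lemma for a related count of hypergraphs with small fractional covers. His bound contains a factor $u^u$, which would be superpolynomial here. For $a=O(\log s)$ and constant $\gamma$, Theorem 1 gives $s^{O(1)}$ sets, whereas listing the elements one by one gives only $s^{O(\log s)}$.

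### 5.3. *Canonical Monomials*

From now on let $\gamma:=\beta/8$. By Lemma 1 there is a constant $C_2\ge1$ such that the following holds for $1\le r\le m$. If $Q$ is frequent, $|T_j^{r-1}\setminus Q|\le C_1L$ and $\pi^Q_k\ge\gamma/s$, then
$$|Q\setminus T_k|\le C_2L\qquad\text{and}\qquad|(T_j\triangle T_k)^r|\le C_2L.\tag{4}$$
Put $R:=\lceil C_2L/\gamma\rceil$.

DEFINITION 4. *Let $\mathcal A_{j,r}$ be the family of those sets $(T_j\setminus T_k)^r$, $1\le k\le s$, that have size at most $C_2L$. A monomial is* ***canonical for $(j,r)$*** *if it equals $T_j^r\setminus H$ for a set $H$ that is $\gamma$-popular for $\mathcal A_{j,r}$.*

This definition does not mention $p$. By Theorem 1, a canonical monomial misses at most $R$ literals of $T_j^r$, and there are only $2^{O(L)}$ triples $(j,r,Q)$ with $Q$ canonical for $(j,r)$. Adding literals of $T_j^r$ to a canonical monomial leaves it canonical.

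LEMMA 4. *Let $Q$ be a frequent monomial over $W_{r-1}$ with $|T_j^{r-1}\setminus Q|\le C_1L$. In round $r$ of an accurate run, $Q^+\cap T_j$ is canonical for $(j,r)$, and $|Q^+\setminus T_j|\le10\,C_2L$.*

*Proof.* Write $\pi_k=\pi_k^Q$, and call $k$ *near* if $\pi_k\ge\gamma/s$. Near indices exist and satisfy (4). The other indices have total mass at most $\gamma$.

Let $\ell\in T_j^r\setminus Q^+$. Then $\nu(\neg\ell\mid Q)\ge\beta/4$. Whenever $\ell$ is false on $x$, it does not belong to $T_{k(x)}$. Hence the near $k$ with $\ell\in(T_j\setminus T_k)^r$ have mass at least $\beta/4-\gamma=\gamma$. Thus $T_j^r\setminus Q^+$ is $\gamma$-popular for $\mathcal A_{j,r}$, which is the first assertion.

By (4), at most $2C_2L$ literals of $Q$ lie outside $T_j$. It remains to count the literals $\ell\in Q^+\setminus(T_j\cup Q)$. Such an $\ell$ has $\nu(\neg\ell\mid Q)\le3\beta/4$, and so its variable does not occur in $Q$. Consider a positive example $x$ that satisfies $Q$ and $\ell$, with $\ell\notin T_{k(x)}$. Flipping the variable of $\ell$ gives a positive example that satisfies $Q$ and $\neg\ell$. This map is injective, and it multiplies probabilities by at least $\beta/(1-\beta)$. Therefore
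$$\nu(\ell\notin T_{k(x)}\mid Q)\le\Bigl(1+\frac{1-\beta}{\beta}\Bigr)\,\nu(\neg\ell\mid Q)\le\frac34 .$$
So the near $k$ with $\ell\in(T_k\setminus T_j)^r$ have mass at least $1/4-\gamma\ge1/8$. Summing over $\ell$ and using (4) shows that there are at most $8C_2L$ such literals. ∎

Finally, we choose $B(\eta)$ so that SEARCH does not abort on the monomials that matter.

LEMMA 5. *There is a bound $B(\eta)=(2^L/\eta)^{O(1)}$ with the following property. If $T_j$ is heavy, $Q$ is canonical for $(j,r)$ and $0<\eta\le1$, then at most $B(\eta)$ sets $S\subseteq W_r\setminus\mathrm{var}(Q)$ satisfy $|M_Q(S)|\ge\eta/2$.*

*Proof.* Let $V:=W_r\setminus\mathrm{var}(Q)$ and $J:=\{k\mid\pi^Q_k\ge\eta/(4s)\}$. We have $\nu(Q)\ge2^{-L}$ and $|T_j^r\setminus Q|\le R$. By Lemma 1 there is a number $b=O(L+\log(1/\eta))$ with $|T_k^r\setminus Q|\le b$ for all $k\in J$. For $z\in\{0,1\}^V$ put
$$g(z):=\frac{\nu(x_V=z,\ k(x)\in J\mid Q)}{D(x_V=z)} .$$
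Conditioned on $T_k\cup Q$, the distributions $\nu$ and $D$ coincide. Hence each $k\in J$ contributes at most $D(x_V=z\mid T_k\cup Q)\le\beta^{-b}D(x_V=z)$ to the numerator. Thus $0\le g\le s\beta^{-b}$. Since $E_D[g]\le1$, Bessel's inequality gives
$$\sum_{S\subseteq V}E_D[g\chi_S]^2\le E_D[g^2]\le s\beta^{-b}.$$
The indices outside $J$ have mass at most $\eta/4$, so $|M_Q(S)-E_D[g\chi_S]|\le\eta/4$. We may therefore take $B(\eta)=16\,s\,\beta^{-b}/\eta^2$. ∎

## 6. Average-Case Analysis of the Covering Algorithm

Kalai and Teng [10] discovered that, after a perturbation, the subsets of a set with a large Fourier coefficient also have large coefficients. We repeat their argument in the form needed here. Theorem 1 allows us to apply it to all canonical monomials at once.

LEMMA 6. *Fix the windows, an integer $d\geq 1$ and $\zeta\in(0,1)$. There is a number $\eta(d,\zeta)\le\zeta$, of size $\zeta^{O(1)}2^{-O(L+d)}$, such that a $\sigma$-smoothed $p$ has the following property with probability at least $1-2^{-L}$.*

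*Let $Q$ be canonical for $(j,r)$. Let $S$ be disjoint from $\mathrm{var}(Q)$, with $|S|\le d$ and $|M_Q(S)|\ge\zeta$. If $S\subseteq\mathrm{var}(T_j^r\setminus Q)$ or $r=m$, then $|M_Q(A)|\ge\eta(d,\zeta)$ for all $A\subseteq S$.*

*Proof.* Fix $Q$ and $S$, write $F=F_Q$, and let $\tau\in(0,1)$.

*Claim 1. Fix the parameters outside $S$ so that $\partial_SF\ne0$. The conditional probability that $|M_Q(A)|<\tau|M_Q(S)|$ for some $A\subseteq S$ is at most $\sqrt\tau\,(6/\sigma)^d$.*

Let $S\setminus A=\{i_1,\dots,i_b\}$ and $S_l:=S\setminus\{i_1,\dots,i_l\}$. By multilinearity, almost surely
$$\partial_{S_l}F=(p_{i_l}-z_l)\,\partial_{S_{l-1}}F\neq0,$$
where $z_l$ and $\partial_{S_{l-1}}F$ depend only on the parameters outside $S_{l-1}$. For every real $z$,
$$E\bigl[|p_i-z|^{-1/2}\bigr]\le\frac1\sigma\int_{-1/2}^{1/2}|y|^{-1/2}\,dy\le\frac3\sigma .$$
Revealing $p_{i_1},\dots,p_{i_b}$ in this order yields $E[\,|\partial_SF/\partial_AF|^{1/2}]\le(3/\sigma)^d$. By (2), $|M_Q(A)/M_Q(S)|\ge|\partial_AF/\partial_SF|$. Markov's inequality and a union bound over $A$ prove Claim 1.

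Now fix one of the $2^{O(L)}$ triples $(j,r,Q)$. At most $2^R$ sets $S$ lie in $\mathrm{var}(T_j^r\setminus Q)$, and we apply Claim 1 to each of them.

If $r=m$, then $F\ge\beta^R$. By (2), $|M_Q(S)|\ge\zeta$ then implies the event $\mathcal E_S$ that $|\partial_SF|\ge\zeta\beta^R$. This event is determined by the parameters outside $S$, so Claim 1 applies conditionally on it. Moreover, $v_S\ge(\beta/2)^d$. By the last part of (2), at most $Y:=(2/\beta)^d(\zeta\beta^R)^{-2}$ of the events $\mathcal E_S$ with $|S|\le d$ occur at any one $p$. Hence their probabilities sum to at most $Y$.

Put $\eta(d,\zeta):=\tau\zeta$. The total failure probability is at most $2^{O(L)}(2^R+Y)\sqrt\tau\,(6/\sigma)^d$. This is at most $2^{-L}$ for a suitable $\tau=\zeta^{O(1)}2^{-O(L+d)}$. ∎

We now set $\eta_1:=\eta(R,2^{-L-1-R})$, and choose a constant $t$ with $(1-\kappa)^tR\le C_0L$.

THEOREM 2. *Algorithm $\mathcal C$ reads $2^{O(L)}$ examples, takes time $n\,2^{O(L)}$, and outputs at most $K=2^{O(L)}$ monomials. Let $p$ be $\sigma$-smoothed. With probability at least $1-4\cdot2^{-L}$, the windows are regular and, for every heavy $T_j$, the output contains a monomial $Q_j\subseteq T_j$ that is canonical for $(j,m)$ and satisfies $|T_j\setminus Q_j|\le C_0L$.*

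*Proof.* By Lemma 3, every round starts with at most $2^{L+2}$ monomials. CUT and each of the $t$ repetitions of EXTEND multiply their number by at most $2^{O(L)}$. This gives the bound $K$, which depends on neither $f$ nor $p$.

There are $2^{O(L)}$ batches, with $n\,2^{O(L)}$ estimates in all, and each tolerance is $2^{-O(L)}$. The quantities in a batch are determined before its examples are drawn. By the Chernoff–Hoeffding bounds, $2^{O(L)}\log n=2^{O(L)}$ examples per batch make the run accurate with probability at least $1-2^{-L}$. The time bound follows.

Assume that the windows are regular, that the run is accurate, and that $p$ has the property of Lemma 6 for $d=R$ and $\zeta=2^{-L-1-R}$. We maintain the following invariant.

> At the start of round $r$, for every heavy $T_j$, the list contains a frequent monomial $Q$ over $W_{r-1}$ with $|T_j^{r-1}\setminus Q|\le C_1L$.

It holds for $r=1$, because $|W_0|\le5L$. Consider round $r$, a heavy $T_j$ and such a $Q$.

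By Lemma 4, an example satisfies $T_j$ and falsifies every literal of $Q^+\setminus T_j$ with probability at least $w_j\beta^{10C_2L}=2^{-O(L)}$. We let CUT draw enough examples to see one with probability at least $1-2^{-2L}$. Over all $j$ and $r$ this adds a failure probability of at most $2^{-L}$. Such an example puts the canonical monomial $Q^+\cap T_j$ on the list.

Suppose that a monomial $Q_1$ on the list is canonical for $(j,r)$ and misses a set $P$ of at least $C_0L$ literals of $T_j^r$. Since $|P|\le R$, Lemma 2 gives a set $S\subseteq\mathrm{var}(P)$ with $|S|\ge\kappa|P|$ and $|M_{Q_1}(S)|\ge2^{-L-1-R}$. By Lemma 6, all subsets of $S$ have moments of absolute value at least $\eta_1$. By Lemma 5, SEARCH does not abort. So it returns $S$. One of the resulting extensions of $Q_1$ is contained in $T_j^r$. It is again canonical, and it misses at most $(1-\kappa)|P|$ literals.

EXTEND never loses a monomial, since $\emptyset$ is always returned. After $t$ repetitions the list therefore contains a canonical monomial that misses at most $C_0L$ literals of $T_j^r$. For $r=m$ this is the assertion. For $r<m$, Lemma 3 restores the invariant. ∎

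## 7. Learning DNF Formulas from Positive Presentations

Inside each $Q_j$ the target has probability at least $\beta^R$, so additive approximation suffices there. We use Feldman's reconstruction from Fourier coefficients [6]. Its short proof is included because we need a time bound independent of $n$.

The proof uses the Kushilevitz–Mansour algorithm [12] in its version for product distributions ([9], stated in [6, Section 2]). Given oracle access to a function $g$ of $l$ variables with values in $[-1,1]$, this algorithm returns, with probability $1-\delta'$, a list that approximates every coefficient $E_D[g\chi_S]/\sqrt{v_S}$ within $\zeta$. Unlisted coefficients are read as 0. Its time is polynomial in $l$, $1/\zeta$ and $\log(1/\delta')$. We apply it only to functions that the learner has constructed itself.

LEMMA 7. (Feldman [6]) *For $\xi\in(0,1)$ there are $d=O(\log(2s/\xi))$ and $\zeta=(\xi/2s)^{O(1)}$ with the following property. Let $f'$ be a DNF formula with at most $s$ terms. Let a list of numbers $b_S$, $|S|\le d$, be given, unlisted ones being 0. If $|b_S-E_D[f'\chi_S]|\le\zeta$ for all $|S|\le d$, then with probability $1-\delta'$ one can compute a Boolean function $h'$ with $D(h'\ne f')\le\xi$. On every input, the time to compute and to evaluate $h'$ is polynomial in the length of the list, $s/\xi$ and $\log(1/\delta')$.*

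*Proof.* Choose $d$ and $\zeta$ such that $2s(1-\beta)^d\le\xi/4$ and $5\zeta(2s2^d+1)\le\xi/4$. We maintain a function $g$ with values in $[0,1]$ that depends only on the variables of the listed sets. Initially $g=0$.

Approximate all $E_D[g\chi_S]$ within $\zeta$ by numbers $g_S$. If $|b_S-g_S|\ge3\zeta$ for some $|S|\le d$, add $\mathrm{sign}(b_S-g_S)\,\zeta\chi_S$ to $g$, truncate the values to $[0,1]$, and repeat. Stop in any case after $\zeta^{-2}+1$ passes.

Let $u=f'-g$. Before an update, $E_D[u\chi_S]$ has the chosen sign and absolute value at least $\zeta$. Hence the update decreases $E_D[u^2]\le1$ by at least $\zeta^2$. So the process ends with $|E_D[u\chi_S]|\le5\zeta$ for all $|S|\le d$.

We have $u\ge0$ where $f'=1$, and $u\le0$ elsewhere. Summing over the terms $T$ of $f'$, we get
$$E_D|u|=2E_D[uf']-E_D[u]\le2\sum_TE_D[uT]-E_D[u].$$
A term of length at most $d$ is a combination of at most $2^d$ functions $\chi_S$ with coefficients in $[-1,1]$. A longer term has probability at most $(1-\beta)^d$. Hence $E_D|u|\le\xi/2$, and we let $h'=1$ iff $g\ge1/2$. ∎

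The learner does not know which monomials on its list are the $Q_j$. It must therefore reject overgeneralizations without seeing negative examples. For this we use the ratio $\rho(h):=\nu(h)/D(h)$.

LEMMA 8. *Let $0<\theta\le1/12$. For finitely many hypotheses $h$, let $\tilde\rho(h)$ approximate $\rho(h)$ within a factor $1\pm\theta$. Assume that some of them has $D(f\mid h)\ge1-\theta$. Accept $h$ if $\tilde\rho(h)\ge(1-3\theta)\max\tilde\rho$. Then every $h$ with $D(f\mid h)\ge1-\theta$ is accepted, and every accepted $h$ has $D(f\mid h)\ge1-6\theta$.*

*Proof.* We have $\rho(h)D(f)=D(f\mid h)$. Thus $(1-\theta)^2\le D(f)\max\tilde\rho\le1+\theta$. The two assertions follow from $(1-\theta)^2\ge(1-3\theta)(1+\theta)$ and $(1-3\theta)(1-\theta)^2/(1+\theta)\ge1-6\theta$. ∎

We can now prove the main result. Recall that $N=O(s\log n/(\varepsilon\delta))$.

THEOREM 3. *There is a learner with the following property. For every $s$-term DNF formula $f$ over $n$ variables and every $\sigma$-smoothed $p$, it reads $N^{O(1)}$ positive examples, has total learning time $n\cdot N^{O(1)}$, and outputs a relative $\varepsilon$-approximation of $f$ with probability at least $1-\delta$.*

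*Proof.* Let $K$ be the bound of Theorem 2. Put $\theta:=\varepsilon/(30K)$ and $\xi:=\theta\beta^R$. Take $d=O(L)$ and $\zeta=2^{-O(L)}$ from Lemma 7, and let $\eta_2:=\eta(d,\zeta/2)$. None of these numbers depends on $p$. The learner works as follows.

1. Run $\mathcal C$. For each monomial $Q$ of its output, call SEARCH$(Q,m,d,\eta_2)$. Let $\tilde M_Q(S)$ be the estimate returned, and 0 if $S$ is not returned.
2. For each such $Q$ and each multiple $\alpha\in[0,1]$ of $\zeta/2$, apply Lemma 7 to $b_S=\alpha\tilde M_Q(S)$ on the variables outside $Q$. If the result is $h'$, call $h=Q\wedge h'$ a *candidate of $Q$*.
3. For every candidate, estimate $\nu(h)$ and $D(h\mid Q)$ within $\theta\min\{2^{-L},\beta^R\}/16$. For the second estimate the learner samples from $D(\,\cdot\mid Q)$ itself. Discard $h$ if the first estimate is below $2^{-L-1}$ or the second is below $\beta^R/2$.
4. Since $D(Q)$ is known, these estimates determine $\rho(h)$ within a factor $1\pm\theta$ for the remaining candidates. Apply the rule of Lemma 8.
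5. For each $Q$ with an accepted candidate, select one with the largest estimate of $\nu(h)$. Output the disjunction $h^*$ of the selected candidates.

There are $2^{O(L)}=N^{O(1)}$ candidates, so the resource bounds hold. We may assume the conclusion of Theorem 2, the property of Lemma 6 for $(d,\zeta/2)$, and the success of all further estimates and calls of Lemma 7. Together these fail with probability at most $6\cdot2^{-L}\le\delta$.

*Claim 1. For every heavy $T_j$, some candidate $h_j$ of $Q_j$ is accepted and has $\nu(h_j)\ge(1-\theta)\,\nu(Q_j)$.*

By Lemmas 5 and 6, SEARCH returns every $S$ with $|S|\le d$ and $|M_{Q_j}(S)|\ge\zeta/2$. Hence $|\tilde M_{Q_j}(S)-M_{Q_j}(S)|\le\zeta/2$ for all $|S|\le d$. Some $\alpha$ is within $\zeta/2$ of $D(f\mid Q_j)$. For this $\alpha$, every $b_S$ is within $\zeta$ of
$$D(f\mid Q_j)\,M_{Q_j}(S)=E_D[f\chi_S\mid Q_j].$$
Lemma 7 applies to the restriction of $f$ to $Q_j$. Since $D(f\mid Q_j)\ge\beta^R$, it yields a candidate with
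$$D(h_j\ne f\wedge Q_j)\le\xi\,D(Q_j)\le\theta\,D(f\wedge Q_j).$$
It follows that $\nu(h_j)\ge(1-\theta)\nu(Q_j)$, that $D(h_j\mid Q_j)\ge(1-\theta)\beta^R$, and that $D(f\mid h_j)\ge1-\theta$. So $h_j$ survives Step 3 and is accepted. This proves Claim 1.

As a heavy term exists, the assumption of Lemma 8 holds. Every selected $h$ therefore satisfies
$$D(h\wedge\neg f)\le\frac{6\theta}{1-6\theta}\,D(h\wedge f)\le12\theta\,D(f).$$
Thus $D(h^*\wedge\neg f)\le12K\theta\,D(f)$.

The candidate selected for $Q_j$ implies $Q_j$, and its probability under $\nu$ is at least $\nu(h_j)-2\theta\ge\nu(Q_j)-3\theta$. A positive example satisfies some $Q_j$ or some term that is not heavy. Hence $\nu(\neg h^*)\le3K\theta+\varepsilon/2$. Altogether,
$$D(h^*\ne f)\le(15K\theta+\varepsilon/2)\,D(f)=\varepsilon\,D(f).$$
∎

In [5] the learner is required to *generate* satisfying assignments. Our hypothesis permits this as well.

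COROLLARY 4. *Whenever the events assumed in the proof of Theorem 3 hold, one can draw in expected time $n\cdot N^{O(1)}$ from a distribution within total variation distance $\varepsilon$ of $\nu$.*

*Proof.* We use the method of Karp and Luby [11]. Among the monomials with a selected candidate, choose $Q$ with probability proportional to $D(Q)$, and draw $x$ from $D(\,\cdot\mid Q)$. Output $x$ if the candidate of $Q$ is the first selected candidate that $x$ satisfies. Otherwise start again. The output has distribution $D(\,\cdot\mid h^*)$, whose distance from $\nu$ is at most $D(h^*\ne f)/D(f)$. By Step 3, each trial succeeds with probability at least $\beta^R/(4K)$. ∎

The perturbation is needed only for the time bound.

COROLLARY 5. *For every fixed $p\in[p_{low},p_{up}]^n$, and in particular for every binomial distribution in this range, a relative $\varepsilon$-approximation can be computed with confidence $1-\delta$ from $N^{O(1)}$ positive examples in time $n^{O(\log N)}$.*

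*Proof.* Let SEARCH test all subsets of $W_r\setminus\mathrm{var}(Q)$ of size at most $d$, and use $\eta_1=2^{-L-1-R}$ and $\eta_2=\zeta/2$. Then Lemma 6 is not needed. The number of estimates grows to $n^{O(L)}$, which increases the sample size by a factor of at most $O(L\log n)$. ∎

Finally, in Theorem 3 the vector $p$ may be replaced by $\mathrm{poly}(n,N)$ *unlabeled* examples, with total time $\mathrm{poly}(n,N)$. Divide $[p_{low},p_{up}]$ into equal cells of length $\Delta$, and obtain $p'$ by redrawing each $p_i$ uniformly within its cell. Then $p'$ is again $\sigma$-smoothed. With probability $1-O(\delta)$, every $p_i$ has distance at least $\sigma\delta\Delta/n$ from all cell boundaries. In that case $\mathrm{poly}(n/(\delta\Delta))$ unlabeled examples reveal all cells with probability $1-\delta$, and the learner can draw $p'$ and work with it. For all $x$ we have $D_p(x)/D_{p'}(x)=e^{\pm O(nΔ)}$. For a suitable $\Delta=1/(nN^{O(1)})$, passing from $p'$ to $p$ therefore changes the distribution of the whole positive sample by at most $\delta$, and relative errors by a factor of at most 2. It remains to rescale $\varepsilon$ and $\delta$ by constants.

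## 8. Stochastic Finite Learning of $s$-Term DNF

A stochastic finite learner [15] stops after finitely many examples and outputs a hypothesis that is *exactly* correct with high probability. For DNF this requires further prior knowledge, because a term of weight $\omega$ is unlikely to be seen before $\Omega(1/\omega)$ examples have been read. A lower bound on the weights is enough.

THEOREM 6. *Let $\omega\in(0,1)$ be given, and define $N$ with $\omega$ in place of $\varepsilon$. There is a learner that reads $(2^sN)^{O(1)}$ positive examples, stops after time $n\cdot(2^sN)^{O(\log2s)}$, and outputs a DNF formula. For every $s$-term DNF formula $f$ and every $\sigma$-smoothed $p$, the probability that all terms have weight at least $\omega$ and the output is not equivalent to $f$ is at most $\delta$.*

*Proof.* We may assume that every $T_j$ is a prime implicant, since shortening a term to one only increases its weight. Use $L:=s+\lceil\log N\rceil$, and put $\zeta:=\beta^s(\beta/4)^R$ and $\eta_3:=\eta(R,\zeta)$. Run $\mathcal C$. For each $Q$ of its output, let $V_Q$ be the union of the sets returned by SEARCH$(Q,m,R,\eta_3)$.

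As before, the conclusion of Theorem 2, the property of Lemma 6 for $(R,\zeta)$, and the accuracy of all estimates fail with total probability at most $\delta$. Assume that they hold and that all weights are at least $\omega$. Then every term is heavy.

*Claim 1. If a monomial $P$ does not imply $f$, then $D(f\mid P)\le1-\beta^s$.*

Take a point that satisfies $P$ but not $f$, and choose from each term a literal false at this point. Given $P$, all these literals are false with probability at least $\beta^s$.

*Claim 2. $\mathrm{var}(T_j\setminus Q_j)\subseteq V_{Q_j}$.*

Let $V:=\mathrm{var}(T_j\setminus Q_j)$ and $i\in V$. By (2),
$$G(z):=D(f\mid Q_j,\ x_V=z)=\sum_{S\subseteq V}\partial_SF_{Q_j}\cdot\chi_S(z).$$
At the assignment prescribed by $T_j$ we have $G=1$. Since $T_j$ is prime, Claim 1 shows that flipping bit $i$ lowers $G$ by at least $\beta^s$. Hence some $S\subseteq V$ containing $i$ has $|\partial_SF_{Q_j}|\ge\beta^s2^{-R}$. By (2), $|M_{Q_j}(S)|\ge\zeta$. By Lemmas 5 and 6, SEARCH returns $S$.

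*Claim 3. There is a number $b=O(L)$, $b\ge R$, with $|V_{Q_j}|\le sb$ for all $j$.*

Choose $b$ such that $s(1-\beta)^b<\beta^R\eta_3/2$. Every returned set $S$ has $|E_D[f\chi_S\mid Q_j]|\ge\beta^R\eta_3/2$. Deleting from $f$ all terms with $|T_k\setminus Q_j|>b$ changes this expectation by at most $s(1-\beta)^b$, so it remains nonzero. Hence $S$ contains only variables of the remaining sets $T_k\setminus Q_j$. There are at most $sb$ of these.

The learner discards every $Q$ with $|V_Q|>sb$. Its candidates are the monomials $Q\cup P$ with $\mathrm{var}(P)\subseteq V_Q$ and $|P|\le R$. There are at most $K(2esb/R)^R=(2s)^{O(L)}$ candidates. By Claims 2 and 3, every $T_j$ is among them.

Let $\theta:=\beta^s/7$. The learner estimates $\nu(h)$ within $\theta\,2^{-L-4}$ for all candidates, and discards those whose estimate is below $2^{-L-1}$. It computes $D(h)$ exactly and applies Lemma 8. Every $T_j$ is accepted. Every accepted monomial has $D(f\mid h)\ge1-6\theta>1-\beta^s$, and so implies $f$ by Claim 1. Hence the disjunction of the accepted monomials is equivalent to $f$. Since $L\ge s$, all tolerances are $2^{-O(L)}$, and the resource bounds follow. ∎

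For fixed $s$, $\omega$ and $\delta$ this gives exact identification from $\mathrm{polylog}(n)$ positive examples in time $n\cdot\mathrm{polylog}(n)$. With the exhaustive search of Corollary 5, the sample bound holds for every binomial distribution with parameter in $[p_{low},p_{up}]$.

## 9. Conclusions

Under smoothed product distributions, neither long terms nor the absence of negative examples prevents efficient learning of DNF. The dependence on $n$ is, up to polylogarithmic factors, the one that Reischuk and Zeugmann [15] found for a single monomial. The dependence on the number of terms, the accuracy and the confidence is polynomial. In comparison, the bound of [5] for the uniform distribution is quasipolynomial, and the bounds of [6, 9] grow with the inverse probability of the target when relative error is required.

The proof uses one perturbation in $\log n$ adaptive rounds. This is possible because thresholding frequencies and deleting literals return the relevant hypotheses to a family of polynomial size that does not depend on the perturbation. Theorem 1, which bounds this family, concerns arbitrary set systems and may be useful for other adaptive algorithms.

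The results have limitations. The exponents are large and depend on $\sigma$. The hypothesis of Theorem 3 is not a DNF formula, and it may err on both sides. Removing the perturbation from the time bound would give a polynomial time PAC learner for DNF under the uniform distribution (cf. [5]), and no statistical query algorithm achieves that [1]. Moreover, our learner needs $p$ or unlabeled data, whereas for monomials the bounds $p_{low}$ and $p_{up}$ suffice. Whether Theorem 3 holds with these two numbers and $\sigma$ as the only prior knowledge remains open.
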